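# A SHORT PROOF OF DVORETZKY'S STOCHASTIC APPROXIMATION THEOREM

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Dvoretzky [2] showed that an iteration which draws points towards the origin, in the sense of (4) and (5) below, still converges when conditionally centered errors with summable variances are added. His theorem covers the procedures of Robbins–Monro [7] and Kiefer–Wolfowitz [5]. It was proved again by Wolfowitz [12], and its probability one part by Derman and Sacks [1], who also treated $p$ dimensions and random coefficients. Hilbert space versions are given by Venter [10], Robbins and Siegmund [8], and Dvoretzky [3].

Two of these proofs underlie recent work. That of [1] passes to a more slowly decreasing sequence of radii, applies the Borel–Cantelli lemma, and ends with a lemma on recursive inequalities. In $p$ dimensions it adds random rotations and a second such lemma. Its scalar case was chosen for formalization in [9] as the shortest available, and Jiang and Xiao [4] handle vectors by extending its first lemma. The proof of [8], made quantitative in [6], first establishes a convergence theorem for almost supermartingales and then applies it to the squared distance from a ball.

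This note proves the theorems of [1] without these devices. The idea is to estimate the *ratio* of successive lengths. The inequality $1+u\le e^u$ then puts the expansion, the drift and the error into one exponent, and the estimates for successive steps simply multiply. One argument covers every dimension and random coefficients, and the only result quoted is the convergence of $L^2$-bounded real martingales. A separate short argument gives mean square convergence, which is not treated in [1], when $E|X_1|^2<\infty$ and the coefficients meet the bounds and the measurability condition of Theorem 2.

The plan of summing one scalar martingale series and then working at a fixed sample point comes from [1] and [12]. A normalized cross term is also used in [4], and going back to the last visit to a small ball is implicit in Lemma 1 of [1]. The simplification offered here is the estimate (1) and its use. My account of [8] and [12] is from memory, and I have not been able to compare the proofs in [3] and [10] with the one below.

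**2. Two lemmas.** The first lemma bounds one step of the iteration. The second is the standard martingale fact just mentioned, which [1] also uses. Throughout, $H$ is $\mathbb R^p$ or any real separable Hilbert space, with inner product $\langle\cdot,\cdot\rangle$ and length $|\cdot|$, and $\mathcal F_1\subset\mathcal F_2\subset\cdots$ are $\sigma$-fields of events.

LEMMA 1. *Let $x,t,y\in H$ and $\beta,\gamma\ge0$ satisfy $0<|t|\le(1+\beta)|x|-\gamma$. Then $x\ne0$ and*

$$
|t+y|\le|x|\exp\left(\beta+\frac{\langle t,y\rangle}{|t|^2}+\frac{|y|^2}{2|t|^2}-\frac{\gamma}{|x|}\right). \tag{1}
$$

PROOF. The hypothesis excludes $x=0$. We have

$$
\frac{|t|}{|x|}\le1+\beta-\frac{\gamma}{|x|},\qquad
\frac{|t+y|^2}{|t|^2}=1+\frac{2\langle t,y\rangle+|y|^2}{|t|^2}.
$$

Apply $1+u\le e^u$ to both right sides, and multiply the first inequality by the square root of the second. ∎

LEMMA 2 (see [11], Section 12.1). *Let $Z_n$ be real and $\mathcal F_{n+1}$-measurable, with $E\{Z_n\mid\mathcal F_n\}=0$ and $\sum EZ_n^2<\infty$. Then $\sum Z_n$ converges with probability one (w.p.1).*

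**3. Convergence theorems.**

THEOREM 1 (Dvoretzky; Derman and Sacks). *Let $X_n,T_n,Y_n$ be random elements of $H$, with $X_n$ and $T_n$ $\mathcal F_n$-measurable and $X_1$ otherwise arbitrary. Let $\alpha_n,\beta_n,\gamma_n$ be non-negative random variables. Suppose that, w.p.1,*

$$
X_{n+1}=T_n+Y_n, \tag{2}
$$

$$
E\{Y_n\mid\mathcal F_n\}=0,\qquad \sum E|Y_n|^2<\infty, \tag{3}
$$

$$
|T_n|\le\max\bigl(\alpha_n,\ (1+\beta_n)|X_n|-\gamma_n\bigr), \tag{4}
$$

$$
\alpha_n\to0,\qquad\sum\beta_n<\infty,\qquad\sum\gamma_n=\infty. \tag{5}
$$

*Then $|X_n|\to0$ w.p.1.*

PROOF. It suffices to show, for each fixed $\varepsilon>0$, that $\limsup|X_n|\le\varepsilon$ w.p.1. Put $m_n=\max(|T_n|,\varepsilon)$ and

$$
W_n=\beta_n+\frac{\langle T_n,Y_n\rangle}{m_n^2}+\frac{|Y_n|^2}{2m_n^2}.
$$

The vector $T_n/m_n^2$ is $\mathcal F_n$-measurable and has length at most $1/\varepsilon$, so by (2) and (3) Lemma 2 applies to the middle terms. Also $\sum|Y_n|^2<\infty$ w.p.1, by (3). Hence, w.p.1, $\sum W_n$ converges and $Y_n\to0$. Fix a sample point at which these facts and (2), (4), (5) hold. For all large $n$ we have $\alpha_n\le\varepsilon$, and then (4) and Lemma 1 give

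$$
|X_{n+1}|\le|X_n|\exp\bigl(W_n-\gamma_n/|X_n|\bigr)\qquad\text{whenever }|T_n|>\varepsilon. \tag{6}
$$

Suppose that $|T_n|>\varepsilon$ for all large $n$. Multiplying the inequalities (6) from some large $N$ on, we get

$$
|X_{n+1}|\le|X_N|\exp\left(\sum_{j=N}^nW_j-\sum_{j=N}^n\frac{\gamma_j}{|X_j|}\right).
$$

This shows that $|X_n|$ is bounded. The second sum therefore tends to $\infty$ by (5), and the same inequality gives $|X_n|\to0$.

Otherwise $|T_k|\le\varepsilon$ for infinitely many $k$. Let $k=k(n)$ be the last such index not exceeding $n$, so that $k(n)\to\infty$. We have $|X_{k+1}|\le\varepsilon+|Y_k|$, and for large $n$ the inequality (6) applies at each of the steps $k+1,\dots,n$, if there are any. Thus

$$
|X_{n+1}|\le(\varepsilon+|Y_k|)\exp\left(\sum_{j=k+1}^nW_j\right).
$$

The right side tends to $\varepsilon$, because $Y_k\to0$ and $\sum W_j$ converges. ∎

*Remark:* Take for $\mathcal F_n$ the $\sigma$-field generated by $X_1,\dots,X_n$. The cases $H=\mathbb R$ and $H=\mathbb R^p$ then give Theorems 1 and 2 of [1], with their extensions to random coefficients. The uniform convergence of $\alpha_n$ assumed there is not needed, and the coefficients need not be $\mathcal F_n$-measurable. In one dimension these weaker hypotheses already appear in [9].

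The next theorem is not needed for the results of [1]. It is included to obtain the other half of Dvoretzky's conclusion, and it borrows from [8] the use of the squared distance to a ball. Its added conditions on the coefficients follow from (5) when $\alpha_n$ and $\beta_n$ are not random.

THEOREM 2 (Dvoretzky). *In addition to the hypotheses of Theorem 1, suppose that $E|X_1|^2<\infty$, that $\beta_n$ is $\mathcal F_n$-measurable, and that $\sup\alpha_n\le A$ and $\sum\beta_n\le A$ w.p.1 for some constant $A>0$. Then $E|X_n|^2\to0$.*

PROOF. Let $B_0=1$ and $B_n=\prod_{j\le n}(1+\beta_j)$, so that $B_n$ is $\mathcal F_n$-measurable and $1\le B_n\le e^A$. Replace $X_n,T_n,Y_n$ by $X_n/B_{n-1}$, $T_n/B_n$, $Y_n/B_n$. This preserves (2) and (3) and does not affect convergence to $0$ in either sense. By (4) we now have $|T_n|\le\max(A,|X_n|)$. In particular, by induction, every $E|X_n|^2$ is finite.

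Fix $N$ and put $R=\max(A,|X_N|)$. For $n\ge N$ let

$$
D_n=\max(|X_n|-R,\,0),\qquad S_n=\frac{R\,T_n}{\max(R,|T_n|)}.
$$

Since $|S_n|\le R$, we have $D_{n+1}\le|(T_n-S_n)+Y_n|$. The vector $T_n-S_n$ is $\mathcal F_n$-measurable, and its length is $\max(|T_n|-R,0)\le D_n$. Hence (3) gives $ED_{n+1}^2\le ED_n^2+E|Y_n|^2$. As $D_N=0$, it follows that $ED_n^2\le\sum_{j\ge N}E|Y_j|^2$.

Now $|X_n|=\min(|X_n|,R)+D_n$, and the first term tends to $0$ in mean square by Theorem 1 and dominated convergence. Therefore

$$
\limsup_{n\to\infty}E|X_n|^2\le\sum_{j\ge N}E|Y_j|^2,
$$

and we let $N\to\infty$. ∎

## REFERENCES

[1] C. DERMAN AND J. SACKS, "On Dvoretzky's stochastic approximation theorem," *Ann. Math. Stat.*, Vol. 30 (1959), pp. 601–606.

[2] A. DVORETZKY, "On stochastic approximation," *Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability*, Vol. 1, University of California Press, 1956, pp. 39–55.

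[3] A. DVORETZKY, "Stochastic approximation revisited," *Adv. Appl. Math.*, Vol. 7 (1986), pp. 220–227.

[4] T. JIANG AND L. XIAO, "Second-moment stochastic approximation methods," arXiv:2609.36600 (2026), Appendix A.

[5] J. KIEFER AND J. WOLFOWITZ, "Stochastic estimation of the maximum of a regression function," *Ann. Math. Stat.*, Vol. 23 (1952), pp. 462–466.

[6] M. NERI, N. PISCHKE AND T. POWELL, "An abstract effective convergence theorem for stochastic processes, with applications to stochastic approximation," arXiv:2504.12922 (2025, revised 2026).

[7] H. ROBBINS AND S. MONRO, "A stochastic approximation method," *Ann. Math. Stat.*, Vol. 22 (1951), pp. 400–407.

[8] H. ROBBINS AND D. SIEGMUND, "A convergence theorem for non negative almost supermartingales and some applications," *Optimizing Methods in Statistics*, Academic Press, 1971, pp. 233–257.

[9] K. VAJJHA, B. TRAGER, A. SHINNAR AND V. PESTUN, "Formalization of a stochastic approximation theorem," *Interactive Theorem Proving (ITP 2022)*; arXiv:2202.05959.

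[10] J. H. VENTER, "On Dvoretzky stochastic approximation theorems," *Ann. Math. Stat.*, Vol. 37 (1966), pp. 1534–1544.

[11] D. WILLIAMS, *Probability with Martingales*, Cambridge University Press, 1991.

[12] J. WOLFOWITZ, "On stochastic approximation methods," *Ann. Math. Stat.*, Vol. 27 (1956), pp. 1151–1155.
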